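# Causal Sufficient Dimension Reduction with Unmeasured Continuous Confounders: Sharp Identification and Oracle Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal sufficient dimension reduction assumes that $p$ exposures act on an outcome through $d$ unknown linear indices. Existing estimators also require every confounder to be measured. We show that, in a broad class of exposure models, the first assumption can replace the second. Suppose the exposures are independent given an unobserved confounder and follow an exponential family with a $q$-dimensional sufficient statistic. The statistic, the confounder distribution and the outcome regression are all unspecified. Under explicit counting conditions, which in the nondegenerate case read $p\ge\max(2q+1,\,2d+q)$, the exposure-response surface is point identified for every outcome model. No proxy, instrument or null exposure is needed, and the threshold $2d+q$ is sharp. We also give identification criteria for Gaussian exposure errors, where the counting conditions fail. Finally, we estimate the causal subspace at the rate $n^{-1/2}$ and, when the confounder is bounded, an $s$-smooth surface at the rate $n^{-s/(2s+d)+o(1)}$. This is the exponent available in a randomized experiment with known indices.

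## 1 Introduction

The chemicals in an environmental mixture share sources such as diet, housing and occupation. These sources also affect health, and they are seldom measured well. Unmeasured confounding is therefore a basic obstacle to estimating the exposure-response surface (ERS) $\mu(x)=\mathbb E(Y^x)$, where $Y^x$ is the potential outcome at exposure $x\in\mathbb R^p$.

Causal sufficient dimension reduction (CSDR) posits that $\mu(x)=g(\beta^\top x)$ for an unknown $p\times d$ matrix $\beta$ (Nabi et al., 2022). Hsiao, Chang and Nabi (2026) call the smallest such $\mathrm{span}(\beta)$ the causal central mean subspace (CCMS), and they estimate it in two stages. They assume ignorability given measured covariates. Their convergence rate also inherits the error of a first-stage estimate of the full $p$-variate surface. In their theory, then, the reduction plays no part in identification and does not improve the rate.

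This paper shows that it can do both. The gradient of the observed regression $\mathbb E(Y\mid X=x)$ is the sum of a causal term and a confounding term. The causal term stays in one fixed subspace. The confounding term lies in a second subspace, which can be read from the exposure distribution and typically turns as $x$ moves. With enough exposures the two can be separated.

The use of several exposures to remove a shared confounder was proposed by Wang and Blei (2019). D'Amour (2019) showed that even full knowledge of the exposure-confounder distribution does not identify the effect; see also Ogburn et al. (2019). The closest positive result is that of Miao et al. (2023). They identify the effect when at most $(p-q)/2$ of $p$ confounded exposures are active, assuming that the exposure model is identified and complete. In CSDR terms, their subspace is spanned by coordinate axes. We borrow their device of pooling two candidate models, and we reach the same count with the structural dimension in place of the number of active exposures. Thus all $p$ exposures may be active, as they usually are in an index model. The count alone is no longer enough, however: with linear Gaussian factors, identification can fail for every $p$.

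Other positive results impose different restrictions. Kong et al. (2022) use a binary choice model with a known link and a scalar Gaussian confounder. Saha et al. (2026) treat a categorical confounder by mixture learning. Raykov et al. (2026) identify the part of a linear coefficient that is orthogonal to a confounding subspace. Puli et al. (2020) study confounders that are known functions of the exposures, and observe that positivity may still hold for a known function of the exposures. Here both functions must be learned.

We make four contributions. (i) We identify the ERS and the CCMS under a shared confounder, for every outcome model, and show that our condition is necessary in factor models. (ii) For Gaussian errors with unknown covariance and a nonlinear dependence on the confounder, we give a necessary and sufficient condition. (iii) In the linear factor model with Gaussian errors, we show that a bounded response can be unidentified only if the confounder is unbounded and the ERS is a Gaussian convolution. (iv) In the setting of (i), we construct a root-$n$ estimator of the CCMS and an ERS estimator with the $d$-dimensional rate exponent.

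Section 2 sets out the model, Section 3 treats identification, and Section 4 treats estimation. Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Framework for unmeasured confounding

### 2.1 Setup

We observe independent copies of $(Y,X)$, with $X$ in a product of open intervals $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_p$. The confounder $U\in\mathbb R^q$ is unobserved, and its law $F$ has moments of all orders. We omit measured covariates; the identification results apply within their levels. Write $f_X$ for the density of $X$, $r(x)=\mathbb E(Y\mid X=x)$, and $P_V$ for the orthogonal projection onto $V$.

**Assumption 1 (Latent ignorability).**

(a) $Y=Y^X$, and $\{Y^x\}_{x\in\mathcal X}$ is independent of $X$ given $U$.

(b) The function $m(x,u)=\mathbb E(Y^x\mid U=u)$ is $C^1$ in $x$. Both $m$ and $\nabla_xm$ grow at most polynomially in $u$, locally uniformly in $x$.

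**Definition 1 (Causal subspace).** Let $\mathcal S$ be the smallest subspace that contains $\nabla_xm(x,u)$ for all $x$, for $F$-almost every $u$. Its dimension $d_0$ is the structural dimension.

For an orthonormal basis $\beta$ of $\mathcal S$, write $m(x,u)=m_\beta(\beta^\top x,u)$ and $\mu(x)=g(\beta^\top x)$. The interaction between the indices and $U$ is unrestricted. The CCMS is the span of the gradients of $\mu$, so it is contained in $\mathcal S$. The two coincide under Assumption 4 of Hsiao et al. (2026), which requires $Y^x$ itself to depend on $x$ only through the reduced exposure.

**Assumption 2 (Exposure model).** The conditional density of $X$ given $U=u$ is
$$\pi(x\mid u)=\pi_0(x)\exp\{u^\top T(x)-A(u)\},$$
where $\pi_0>0$ and $T:\mathcal X\to\mathbb R^q$ are $C^2$. With $\nu(du)=e^{-A(u)}F(du)$, the function $L(t)=\int e^{u^\top t}\nu(du)$ is finite on an open set containing $T(\mathcal X)$.

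Given $X=x$, the law of $U$ is $e^{u^\top T(x)}\nu(du)/L\{T(x)\}$. Define
$$G(z,t)=\int m_\beta(z,u)e^{u^\top t}\nu(du),\qquad \Phi(z,t)=G(z,t)/L(t).$$
Iterated expectation gives
$$r(x)=\Phi\{\beta^\top x,T(x)\},\qquad g(z)=\mathbb E\,\Phi\{z,T(X)\}=\int G\{z,T(x)\}\pi_0(x)\,dx.\tag{1}$$
Let $\dot T(x)$ be the $p\times q$ matrix of partial derivatives of $T$. Differentiating under the integral,
$$\nabla r(x)=\theta(x)+\dot T(x)\,\mathrm{Cov}\{U,m(x,U)\mid X=x\},\tag{2}$$
where $\theta(x)=\mathbb E\{\nabla_xm(x,U)\mid X=x\}\in\mathcal S$. These are the causal and confounding terms of the Introduction. For a subspace $V\subseteq\mathbb R^p$, define the open set
$$\mathcal X_V=\{x:\ \dot T(x)a\in V\text{ only if }a=0\}.$$

A *causal model* consists of an exposure model $(\pi_0,T,F)$ and potential outcomes satisfying Assumptions 1 and 2. Two causal models are *equivalent* if they generate the same law of $(Y,X)$.

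**Definition 2 (Identifying exposure model).** Fix $d\ge1$. An exposure model is *$d$-identifying* within a family if the following holds. Whenever a causal model built on it is equivalent to one built on any member of the family, and both have structural dimension at most $d$, the two have the same $\mu$ and the same $\mathcal S$.

The definition admits no exceptional outcome models.

### 2.2 Shared confounding

Suppose $T(x)=\sum_jT_j(x_j)$, and let $\mathcal A\subseteq\mathbb R^q$ be a subspace of confounder directions. Say that $\mathcal A$ *affects* exposure $j$ if there is no subinterval of $\mathcal X_j$ on which all the functions $a^\top T_j$, $a\in\mathcal A$, are constant. It affects exposure $j$ *nonlinearly* if there is no subinterval on which they are all affine.

**Assumption 3 (Shared confounder).**

(a) $\pi_0(x)=\prod_j\pi_{0j}(x_j)$ and $T(x)=\sum_jT_j(x_j)$. Also $q\ge1$, and $F$ is not concentrated on an affine hyperplane.

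(b) Every subspace $\mathcal A$ of dimension $k\ge1$ affects at least $2k+1$ exposures.

**Assumption 4 (Nonlinearity of order $d$).** Every subspace $\mathcal A$ of dimension $k\ge1$ affects at least $2d+k$ exposures nonlinearly.

Assumption 3(a) is the classical form of a latent variable model with a sufficient statistic (Bartholomew, 1984), but here $\pi_{0j}$, $T_j$ and $F$ are all unknown. If $a^\top T_j$ is nowhere affine for every $j$ and every $a\ne0$, the two counts become $p\ge2q+1$ and $p\ge2d+q$.

A *factor model* is the case $T_j(x_j)=\lambda_jt_j(x_j)$, with scalar functions $t_j$ and a loading matrix $\Lambda$ with rows $\lambda_j^\top$. An example is
$$t_j(X_j)=\lambda_j^\top U+\varepsilon_j,$$
with independent standard normal errors and unknown smooth monotone $t_j$. It includes lognormal concentrations driven by common sources with an unknown distribution.

## 3 Identification of the CCMS and the ERS

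### 3.1 Identification under a shared confounder

Let $H=\nabla^2\log f_X$. Put $W(x)=\mathrm{Var}(U\mid X=x)$, which is positive definite, and $\Gamma=\dot TW\dot T^\top$. Because $\log f_X=\sum_j\log\pi_{0j}+\log L(T)$,
$$H_{jk}(x)=\Gamma_{jk}(x)\qquad(j\ne k).\tag{3}$$
This form of $\log f_X$ is familiar in item response theory (Holland, 1990). Equation (3) is a factor analysis at each point $x$, so the argument of Anderson and Rubin (1956) applies pointwise. If $I$ and $K$ are disjoint $q$-sets of indices omitting $j$, and $H_{IK}=\dot T_IW\dot T_K^\top$ is invertible, then
$$\Gamma_{jj}=H_{jK}H_{IK}^{-1}H_{Ij}.\tag{4}$$
Let $\mathcal X_0$ be the set of points at which such $I$ and $K$ exist for every $j$.

**Proposition 1 (Identification of the exposure model).** Under Assumptions 2 and 3, the law of $X$ determines $q$. It also determines the joint law of $(X,U)$, up to an invertible affine transformation of $U$.

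The proof is in Appendix B.1. In particular, the law of $X$ determines whether Assumption 4 holds.

**Theorem 1 (Identification without measured confounders).** Within the family given by Assumptions 2 and 3, every exposure model that satisfies Assumption 4 is $d$-identifying.

**Theorem 2 (Sharpness).** Consider a factor model in this family in which each $t_j$ is nowhere affine and $F$ has a Lebesgue density. It is $d$-identifying if and only if $\Lambda a$ has more than $2d$ nonzero entries for every $a\ne0$. Hence $p\ge2d+q$ is necessary. It is also sufficient when any $q$ rows of $\Lambda$ are linearly independent.

Both proofs are in Appendix B.2. With one index and one confounder, three exposures can suffice.

By (1), the ERS is obtained by adjusting the reduced exposure for $T(X)$. Adjusting the full exposure in this way is impossible, since $T(X)$ is a function of $X$. After reduction, $T(X)$ still varies when $\beta^\top X$ is held fixed. It need not vary over its whole range, because $\Phi(z,t)$ is analytic in $t$.

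### 3.2 Gaussian errors with nonlinear sources

Hsiao et al. (2026) generate their simulated exposures from a model of the form
$$X=f(C)+\varepsilon,\qquad \varepsilon\sim N(0,\Sigma)\text{ independent of }C.\tag{5}$$
Consider the family of all such models with $C$ unobserved, $f(C)$ bounded and $\Sigma$ positive definite. Assumption 2 holds with $T(x)=x$ and $U=\Sigma^{-1}f(C)$. Assumptions 3 and 4 fail, and the exposures need not be conditionally independent.

Call a random vector $\xi\in\mathbb R^p$ *$k$-redundant* if, for every subspace $V$ of dimension at most $k$, it is almost surely a measurable function of $P_{V^\perp}\xi$.

**Theorem 3 (Gaussian errors).**

(a) Model (5) is $d$-identifying within this family if and only if $f(C)$ is $2d$-redundant.

(b) Let $C\in\mathbb R^k$ be bounded and have no atoms, let $f:\mathbb R^k\to\mathbb R^p$ be $C^1$, and suppose $p\ge2d+k+1$. Then $(f+\psi)(C)$ is $2d$-redundant for Lebesgue-almost every polynomial map $\psi$ of degree at most $2p^2$.

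The proof is in Appendix B.3. Part (b) uses polynomial perturbations in the manner of probabilistic embedding theorems (Barański et al., 2020).

### 3.3 Linear factors with Gaussian errors

Neither result gives identification in the model
$$X=\alpha+\Lambda U+\varepsilon,\qquad\varepsilon\sim N(0,\Psi)\text{ independent of }U,\quad\Psi\text{ diagonal}.\tag{6}$$
Here $\dot T=\Psi^{-1}\Lambda$ is constant, so the confounding subspace $\mathcal L=\mathrm{span}(\dot T)$ does not turn. Let $\mathcal M$ be the class of causal models that satisfy (6) and Assumption 3, have bounded $m$ and $\nabla_xm$, and have $\mathcal S\cap\mathcal L=\{0\}$. The last condition requires only $p\ge d_0+q$.

Call $g$ *Gaussian-smoothed* if $g(z)=\mathbb E\,h(z+b\eta)$ for some $b\ne0$, where $\eta\sim N(0,1)$ and $h$ is bounded with a bounded continuous gradient.

**Theorem 4 (Linear factors).** Equivalent models in $\mathcal M$ have the same structural dimension. They also have the same $\mathcal S$ and $\mu$ if, in one of them,

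(a) $g$ is not Gaussian-smoothed, or

(b) $U$ is bounded.

Conversely, suppose $U$ is Gaussian, $\mathrm{span}(\beta)\cap\mathcal L=\{0\}$, and $g$ is Gaussian-smoothed with gradients spanning $\mathbb R^{d_0}$. Then some model in $\mathcal M$ with ERS $g(\beta^\top x)$ is equivalent to a model in $\mathcal M$ with a different ERS.

The proof is in Appendix B.4. When $d_0=1$, a Gaussian-smoothed curve extends to an entire function, so (a) covers logistic curves and bounded splines with a knot. The confounded models of Kong et al. (2022) do have a Gaussian-smoothed ERS. Their result rests on knowing the link.

## 4 Modular estimation

Throughout this section Assumptions 1–4 hold, $q$ is known, $Y$ is bounded, and $1\le d_0\le d$. Fix a smooth weight $w\ge0$ with compact support in $\mathcal X$, and put $\mathcal B=\{w>0\}$.

**Assumption 5 (Nondegenerate effect).** The vectors $\nabla\mu(x)$, $x\in\mathcal B$, span $\mathcal S$.

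In particular, $\mathcal S$ is the CCMS.

### 4.1 Constructing deconfounded targets

For a matrix $Q$, let $\wedge Q$ be the matrix of its minors of order $q+1$. The Cauchy–Binet formula gives $\wedge(QQ')=(\wedge Q)(\wedge Q')$. Define
$$\omega(x)=\wedge[\nabla r(x),\dot T(x)],\qquad\mathcal W=\mathrm{span}\{\omega(x):x\in\mathcal B\}.$$
By (2), $\omega=\wedge[\theta,\dot T]$, so the confounding term has dropped out. A *target* is a matrix with column space $\mathcal W$. We give two.

**Gradient target.** Let $\rho=\prod_j\sum_{I,K}\det(H_{IK})^2$, where the $j$th sum is over disjoint $q$-sets omitting $j$. By (3) and (4), every entry of $\rho\Gamma$ is an explicit polynomial in the entries of $H$. Set
$$\Omega=\wedge[\nabla r,\rho\Gamma],\qquad M_1=\int w\,\Omega\Omega^\top dx.$$
This is a deconfounded form of the gradient outer product (Samarov, 1993). To estimate it, substitute
$$(\hat f_X,\ \hat r\hat f_X)(x)=\frac1{nh^p}\sum_i(1,Y_i)\,K\!\left(\frac{x-X_i}h\right),$$
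where $K$ is a smooth, compactly supported kernel of order $\sigma$.

**Moment target.** For $\tau\in[0,1]^p$, put $\chi_\tau(x)=w(x)e^{\tau^\top x}$ and
$$\zeta(\tau)=\mathbb E\big\{Y\,{\wedge}[\nabla\chi_\tau+\chi_\tau\nabla\log\pi_0,\ \dot T](X)\big\},\qquad M_2=\int\zeta\zeta^\top d\tau.$$
To estimate it, use a sample mean with estimates of the univariate functions $\pi_{0j}$ and $T_j$. No outcome regression is fitted. The construction adapts the integration by parts of Härdle and Stoker (1989) and Zhu and Zeng (2006).

**Proposition 2 (First stage).** Both $M_1$ and $M_2$ are targets.

(a) Suppose $f_X$ and $r$ are $C^\sigma$ with $\sigma\ge p+5$. Choose $h$ so that $nh^{2\sigma}\to0$ and $nh^{2p+8}/\log^2n\to\infty$. Then $\sqrt n(\hat M_1-M_1)$ has a centered normal limit.

(b) Suppose $\dot T$ and $\nabla\log\pi_0$ are estimated with uniform error $O_p(R_n)$ on $\mathcal B$, where $R_n\to0$. Then $\hat M_2-M_2=O_p(n^{-1/2}+R_n)$.

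The proof is in Appendix B.5.

### 4.2 Estimating the CCMS

Given an estimate $\hat M$ of a target $M$, define
$$\hat D(P)=\|\{\wedge(\mathrm{Id}-P)\}\hat M\|_F .$$
Let $\hat P_k$ minimize $\hat D$ over orthogonal projections of rank $k$. Let $\hat d$ be the smallest $k\ge0$ with $\hat D(\hat P_k)\le n^{-1/4}$, and put $\hat P=\hat P_{\hat d}$.

**Theorem 5 (Subspace estimation).** If $\hat M-M=O_p(R_n)$ with $R_n=o(n^{-1/4})$, then
$$\mathbb P(\hat d=d_0)\to1,\qquad\|\hat P-P_{\mathcal S}\|=O_p(R_n).$$
For the gradient target under the conditions of Proposition 2(a), $\sqrt n(\hat P-P_{\mathcal S})$ has a centered normal limit.

The proof is in Appendix B.6. The last statement involves no parametric model for $\pi_0$, $T$, $F$ or $m_\beta$. It also covers the subspace importance scores of Hsiao et al. (2026), which are the diagonal entries of $P_{\mathcal S}$.

### 4.3 Estimating the ERS

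**Assumption 6 (Boundedness and smoothness).** The set $\mathcal X$ and the confounder $U$ are bounded. The functions $T$ and $\log\pi_0$ are $C^\infty$ on the closure of $\mathcal X$. For an integer $s\ge1$, the $x$-derivatives of $m$ up to order $s$ are bounded.

Split the sample in half. From the first half, compute $\hat T$ and $\hat\pi_0$ as described in Appendix B.7. Then compute $\hat P=\hat\beta\hat\beta^\top$ from the moment target. Put
$$h=n^{-1/(2s+\hat d)},\qquad N=\lceil\log n/\log\log n\rceil.$$
To estimate $\mu(x_0)$, let $\hat\kappa$ be the function of least $L^2(\hat\pi_0)$ norm that vanishes outside the slab $\{x:\|\hat\beta^\top(x-x_0)\|\le h\}$ and satisfies
$$\int\hat\kappa(x)\,Q\{\hat\beta^\top x,\hat T(x)\}\hat\pi_0(x)\,dx=\int Q\{\hat\beta^\top x_0,\hat T(x)\}\hat\pi_0(x)\,dx\tag{7}$$
for all polynomials $Q(z,t)$ of degree below $s$ in $z$ and at most $N$ in $t$. Take $\hat\kappa=0$ if there is no such function. Let $\hat\mu(x_0)$ be the average of $\hat\kappa(X_i)Y_i$ over the second half.

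**Theorem 6 (Oracle exponent).** Under Assumptions 1–6, for every $x_0$ in the dense open set $\mathcal X_{\mathcal S}$ and every $\epsilon>0$,
$$\hat\mu(x_0)-\mu(x_0)=O_p\big(n^{-s/(2s+d_0)+\epsilon}\big).$$

The proof is in Appendix B.7. The exponent is the optimal one for regression on $d_0$ observed variables (Stone, 1980), and it involves neither $p$ nor $q$. Positivity of $\beta^\top X$ given $T(X)$ is not assumed. Instead, (7) extrapolates $G$ in $t$ by polynomials. Such extrapolation is known to be nearly stable for entire functions; compare Batenkov et al. (2019).

## 5 Discussion

A low structural dimension is a source of identification. The directions orthogonal to the causal subspace act as negative control exposures, and they can be learned even when every recorded exposure is active.

The results have three limitations. First, the bound $d_0\le d$ is a maintained assumption. It can be refuted, since it implies that the population version of $\hat D$ vanishes at a projection of rank at most $d$. It cannot be verified, since the unconfounded model $m=r$ always fits the observed regression, at the price of a larger dimension. Second, we do not cover all conditionally independent exposure models, and we give no rates in the settings of Theorems 3 and 4. Third, the estimation results are asymptotic and hold at a fixed distribution. The gradient target needs smoothness that grows with $p$, and the extrapolation factor in Theorem 6 may be large in practice. We have not studied efficiency or finite-sample performance.

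# Appendix

## A Technical Lemmas

We use two classical facts. First, a signed measure vanishes if its Laplace transform converges absolutely and vanishes on an open set. Second, let $E_1,\dots,E_l$ be subsets of a finite-dimensional vector space. One can choose $k$ linearly independent vectors from $k$ different sets if
$$\dim\mathrm{span}\bigcup_{j\in J}E_j+l-|J|\ge k\quad\text{for every }J\subseteq\{1,\dots,l\}\tag{8}$$
(Rado, 1942; Perfect, 1969).

**Lemma S1 (General position).** Suppose Assumptions 2 and 3 hold.

(a) $\mathcal X_0$ is open and dense.

(b) Under Assumption 4, $\mathcal X_V$ is dense whenever $\dim V\le2d$.

*Proof.* Fix an open box $\prod_jB_j\subseteq\mathcal X$.

(a) Fix $j_0$. For $j\ne j_0$, let $E_j\subseteq\mathbb R^{2q}$ consist of the vectors $(\dot T_j(y),0)$ and $(0,\dot T_j(y))$ with $y\in B_j$. Given a set $J$ of such indices, let $\mathcal A$ be the orthogonal complement of $\{\dot T_j(y):j\in J,\ y\in B_j\}$, and put $k=\dim\mathcal A$.

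The span in (8) has dimension $2(q-k)$. If $k\ge1$, then $\mathcal A$ affects no exposure in $J$, so $p-1-|J|\ge2k$. Thus $2q$ independent vectors can be chosen, necessarily $q$ of each form. They give a point of the box and disjoint sets $I,K$ omitting $j_0$ with $\dot T_I$ and $\dot T_K$ invertible. Points with this property therefore form a dense open set. Intersect these sets over $j_0$.

(b) Let $v$ be a basis matrix of $V$, and let $J_0$ index an invertible square submatrix $v_{J_0}$. For $j\notin J_0$, put
$$E_j=\{\dot T_j(y)-\dot T_j(y'):y,y'\in B_j\}.$$
Suppose the orthogonal complement of $\bigcup_{j\in J}E_j$ has dimension $k\ge1$. It affects no exposure in $J$ nonlinearly, so $p-|J_0|-|J|\ge k$. By (8), there is a $q$-set $J_1$ disjoint from $J_0$ with independent vectors $\delta_j=\dot T_j(y_j)-\dot T_j(y_j')$, $j\in J_1$.

Consider the determinant of rows $J_0\cup J_1$ of $[\dot T(x),v]$. Row $j$ depends only on $x_j$. Taking the difference between $x_j=y_j$ and $x_j=y_j'$ for each $j\in J_1$ replaces that row by $(\delta_j^\top,0)$. The result is $\pm\det(\delta_j)_{j\in J_1}\det v_{J_0}\ne0$. Hence the determinant is nonzero at some point of the box, and that point lies in $\mathcal X_V$. ∎

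**Lemma S2 (Completeness on slices).** Let $\mathcal O\subseteq\mathcal X$ be open, and suppose $\mathcal X_V$ is dense. Let $\Delta(x,u)$ be continuous in $x$, depend on $x$ only through $P_Vx$, and satisfy the growth condition of Assumption 1(b). If $\mathbb E\{\Delta(x,U)\mid X=x\}=0$ on $\mathcal O$, then $\Delta(\cdot,u)=0$ on $\mathcal O$ for almost every $u$.

Consequently, if $\mathcal X_{\mathcal S}$ is dense, the values of $\theta$ span $\mathcal S$. Under Assumption 5, so do its values on $\mathcal B$.

*Proof.* Take $x\in\mathcal O\cap\mathcal X_V$. Then $\dot T(x)^\top$ maps $V^\perp$ onto $\mathbb R^q$. So the points $T(x+v)$, for small $v\in V^\perp$, cover an open set. Since $\Delta(x+v,u)=\Delta(x,u)$, the Laplace transform of $\Delta(x,u)\nu(du)$ vanishes on that set. Thus $\Delta(x,\cdot)=0$ almost everywhere. Apply this to a countable dense set of points $x$ and use continuity.

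For the consequences, take $V=\mathcal S$ and $\Delta=v^\top\nabla_xm$. If $v^\top\theta=0$ on $\mathcal O$, then $v^\top\nabla_xm=0$ on $\mathcal O$ almost surely, and hence $v^\top\nabla\mu=0$ there. This forces $v\perp\mathcal S$ when $\mathcal O=\mathcal X$, and also when $\mathcal O=\mathcal B$ under Assumption 5. ∎

**Lemma S3 (Equivalent models).** Let $V_1,V_2\subseteq\mathbb R^p$ be subspaces of dimension at most $d$ with $V_1\cap V_2=\{0\}$. Let $\mathcal A\subseteq\mathbb R^q$ be a subspace on which
$$a^\top T=\ell_{1,a}+\ell_{2,a},\qquad\nabla\ell_{i,a}\in V_i,$$
where $\ell_{i,a}$ is $C^1$ and linear in $a$. Suppose $a^\top T$ is nonconstant for every nonzero $a\in\mathcal A$. If $U$ is not almost surely a function of $P_{\mathcal A^\perp}U$, the exposure model is not $d$-identifying.

*Proof.* Let $U_1,U_2$ be conditionally independent copies of $U$ given $P_{\mathcal A^\perp}U$. Then $D=U_1-U_2$ lies in $\mathcal A$ and is nonzero with positive probability. By countability, there are an index $i$, rational points $x,x'$, and an event $E$ of positive probability on which $\ell_{i,D}(x)>\ell_{i,D}(x')$. Shrink $E$ so that $U_1,U_2,A(U_1),A(U_2)$ are bounded on it. Define
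$$m_1(x,u)=\mathbb E\{1_Ee^{A(U_1)-\ell_{1,D}(x)}\mid U_1=u\},\qquad m_2(x,u)=\mathbb E\{1_Ee^{A(U_2)+\ell_{2,D}(x)}\mid U_2=u\}.$$
These satisfy Assumption 1(b), with gradients in $V_1$ and $V_2$ respectively.

Since $U_1^\top T-\ell_{1,D}=U_2^\top T+\ell_{2,D}$, we have $\int m_1\pi\,dF=\int m_2\pi\,dF$. So the two observed regressions agree. By the choice of $E$, one of the two surfaces is nonconstant. They cannot be equal, because a common gradient would lie in $V_1\cap V_2$.

Finally, take a continuous function $b(x)$ exceeding $|m_1|$ and $|m_2|$. In model $i$, let $Y^x=\pm b(x)$ with conditional mean $m_i(x,U)$, generated from an independent uniform variable. The law of $Y$ given $X$ is then determined by the regression, so the two models are equivalent. ∎

## B Proofs of Main Results

A tilde marks quantities belonging to a second, equivalent model.

### B.1 Proof of Proposition 1

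By (3) and Lemma S1(a), $q$ is the largest order of a minor $\det H_{IK}$, with $I\cap K=\emptyset$, that is not identically zero. So $f_X$ determines $q$ and $\mathcal X_0$.

Choose $x^0\in\mathcal X_0$ and corresponding sets $I_j,K_j$ for each $j$. By an affine change of $U$, and by moving constants among $T$, $\pi_0$ and $A$, we can arrange that
$$T(x^0)=0,\quad\dot T_{I_1}(x^0)=\mathrm{Id},\quad\mathbb E(U\mid X=x^0)=0,\quad\pi_0(x^0)=f_X(x^0).\tag{9}$$
Translating $U$ multiplies $\pi_0$ by a factor $e^{a^\top T}$, so $\pi_0$ remains a product. Equations (3) and (4) determine $\Gamma(x^0)$, and then
$$\dot T(x^0)=\Gamma_{\cdot I_1}(x^0)\,\Gamma_{I_1I_1}(x^0)^{-1}.\tag{10}$$

Let $x^{j,y}$ be $x^0$ with its $j$th coordinate replaced by $y$. Rows $I_j$ and $K_j$ of $\dot T$ are the same at these two points. Hence $c_j(y)=(H_{jK_j}H_{I_jK_j}^{-1})(x^{j,y})$ is well defined, and (3) gives
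$$\dot T_j(y)^\top=c_j(y)\,\dot T_{I_j}(x^0).\tag{11}$$
Next, $\nabla\log f_X(x)=\nabla\log\pi_0(x)+\dot T(x)\,\mathbb E(U\mid X=x)$. Comparing rows $I_j$ at $x^{j,y}$ and $x^0$, and then using row $j$, gives
$$(\log\pi_{0j})'(y)=\partial_j\log f_X(x^{j,y})-c_j(y)\{\nabla_{I_j}\log f_X(x^{j,y})-\nabla_{I_j}\log f_X(x^0)\}.\tag{12}$$
Thus (9)–(12) determine $T$ and $\pi_0$.

Since $T$ is a submersion at $x^0$, the identity $L(T)=f_X/\pi_0$ determines $L$ on an open set, and hence determines $\nu$. The joint law of $(X,U)$ is $\pi_0(x)e^{u^\top T(x)}dx\,\nu(du)$. ∎

### B.2 Proofs of Theorems 1 and 2

*Theorem 1.* By Proposition 1, we may take the two models to have the same law of $(X,U)$. Put $V=\mathcal S+\tilde{\mathcal S}$, so that $\dim V\le2d$. Lemmas S1(b) and S2, applied to $\Delta=m-\tilde m$, give $m(\cdot,u)=\tilde m(\cdot,u)$ for almost every $u$. Hence $\mu=\tilde\mu$ and $\mathcal S=\tilde{\mathcal S}$. ∎

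*Theorem 2.* Assumption 3(b) implies that $\Lambda$ has rank $q$. Suppose every $\Lambda a$ with $a\ne0$ has more than $2d$ nonzero entries. A subspace $\mathcal A$ of dimension $k$ affects nonlinearly exactly the exposures in $J=\{j:\lambda_j\not\perp\mathcal A\}$, and $|J|\ge k$. Some nonzero $a\in\mathcal A$ is orthogonal to $k-1$ of these rows. So $|J|-(k-1)\ge2d+1$. This is Assumption 4, and Theorem 1 applies.

Conversely, suppose $a\ne0$ and $\Lambda a$ is supported on the union of disjoint sets $J_1,J_2$, each of size at most $d$. Apply Lemma S3 with $\mathcal A=\mathbb Ra$, with $V_i$ the coordinate subspace of $J_i$, and with $\ell_{i,a}=\sum_{j\in J_i}(\lambda_j^\top a)t_j$. The vector $U$ is not a function of $P_{\mathcal A^\perp}U$, because the graph of a measurable function is Lebesgue-null.

Finally, some $a\ne0$ is orthogonal to $q-1$ rows of $\Lambda$. So the smallest support has size at most $p-q+1$, with equality when any $q$ rows are independent. ∎

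### B.3 Proof of Theorem 3

(a) Since $f(C)$ is bounded, $\log\mathbb Ee^{\tau^\top X}=\tau^\top\Sigma\tau/2+O(\|\tau\|)$. So the law of $X$ determines $\Sigma$, and then the law of $U$. Redundancy is preserved by invertible linear maps, so we may work with $U$ in place of $f(C)$.

Suppose $U$ is $2d$-redundant. Put $V=\mathcal S+\tilde{\mathcal S}$ and $\Delta=m-\tilde m$, and fix $x$. Equivalence gives
$$\int e^{v^\top u}\,\Delta(x,u)e^{x^\top u}\nu(du)=0\qquad(v\in V^\perp).$$
So the image of the measure $\Delta(x,u)e^{x^\top u}\nu(du)$ under $P_{V^\perp}$ vanishes. Since $u$ is almost everywhere a function of $P_{V^\perp}u$, the measure itself vanishes. Continuity in $x$ gives $m=\tilde m$.

If redundancy fails at $V$, write $V$ as an orthogonal sum $V_1\oplus V_2$ with $\dim V_i\le d$. Apply Lemma S3 with $\mathcal A=V$ and $\ell_{i,a}(x)=x^\top P_{V_i}a$.

(b) Put $l=p-2d\ge k+1$ and $f_\psi=f+\psi$. For an $l\times p$ matrix $R$ of rank $l$, define
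$$B_{\psi,R}=\{c:\ Rf_\psi(c)=Rf_\psi(c')\text{ for some }c'\ne c\}.$$
If $\mathbb P(C\in B_{\psi,R})=0$, then $C$ is almost surely a measurable function of $Rf_\psi(C)$. It therefore suffices to show that, for almost every $\psi$, this probability is zero for all $R$.

Fix distinct points $c_1,\dots,c_{2p^2}$. We claim that the set of $\psi$ for which they all lie in a common $B_{\psi,R}$ is null.

For such a $\psi$, join each $c_i$ to a partner $c_i'$. The resulting graph has at least $2p^2$ vertices and none is isolated. So it contains a forest with $p^2$ edges $\{c_i,c_i'\}$, $i\in I$. Polynomials of degree $2p^2$ interpolate arbitrary values at its vertices, and differences along the edges of a forest can be prescribed freely. Therefore the $C^1$ map
$$(\psi,R,(c_i')_{i\in I})\longmapsto\big(R\{f_\psi(c_i)-f_\psi(c_i')\}\big)_{i\in I}\in\mathbb R^{lp^2}$$
has a surjective derivative in $\psi$ at this zero.

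Let $n_0$ be the dimension of the space of polynomial maps. The zeros with surjective derivative form a $C^1$ manifold of dimension
$$n_0+lp+kp^2-lp^2\le n_0+lp-p^2<n_0.$$
Its projection onto the $\psi$ coordinate is null. There are finitely many sets $I$, so the claim follows.

The set of tuples $(\psi,c_1,\dots,c_{2p^2})$ in question is $\sigma$-compact, and hence measurable. Independent copies of $C$ are almost surely distinct. By Fubini's theorem, for almost every $\psi$, the probability that $2p^2$ independent copies lie in a common $B_{\psi,R}$ is zero. For such $\psi$, we have $\mathbb P(C\in B_{\psi,R})^{2p^2}=0$ for every $R$. ∎

### B.4 Proof of Theorem 4

By Proposition 1, we may take the two models to share an exposure model, with $T(x)=\dot T^\top x$. Here $\mathcal X_{\mathcal S}=\mathbb R^p$. By (2) and Lemma S2, the gradients of $r$ together with $\mathcal L$ span $\mathcal S\oplus\mathcal L$. Hence $\mathcal S\oplus\mathcal L=\tilde{\mathcal S}\oplus\mathcal L$, and the dimensions agree. If $\mathcal S=\tilde{\mathcal S}$, Lemma S2 gives $m=\tilde m$.

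Suppose instead that $\mathcal S\ne\tilde{\mathcal S}$. Then $\tilde{\mathcal S}$ has a basis $\tilde\beta=\beta+\dot TB^\top$ with $B\ne0$. Write $\tilde m(x,u)=\bar m(\tilde\beta^\top x,u)$. Since $x\mapsto(\beta^\top x,T(x))$ is onto, equivalence gives
$$G(z,t)=\int\bar m(z+Bt,u)e^{u^\top t}\nu(du)\quad\text{for all }z,t.\tag{13}$$
We show that this contradicts each of (a) and (b).

*Case (a).* By (1) and (13), $g(z)=\mathbb E\,\bar m\{z+BT(X),U\}$. The Gaussian vector $B\dot T^\top\varepsilon$ is not identically zero. So it can be written as $b\eta+\eta'$, where $b\ne0$ and $\eta\sim N(0,1)$ is independent of $(\eta',U)$. Thus $g(z)=\mathbb E\,h(z+b\eta)$ with
$$h(z)=\mathbb E\,\bar m\{z+B\dot T^\top(\alpha+\Lambda U)+\eta',U\}.$$
Hence $g$ is Gaussian-smoothed.

*Case (b).* Now $\nu$ is finite with bounded support. Fix $\xi_0\in\mathbb R^{d_0}$ with $v=B^\top\xi_0\ne0$. Let $\phi(z)=\int\hat\phi(\xi)e^{i\xi^\top z}d\xi$, where $\hat\phi$ is smooth and supported in a ball about $\xi_0$ on which $\xi^\top Bv\ge\|v\|^2/2$. Then $\phi$ is entire, and integration by parts gives
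$$\int|\phi(z+i\tau Bv)|\,dz\le c(1+\tau)^{2d_0}e^{-\tau\|v\|^2/2}\qquad(\tau\ge0).\tag{14}$$

Convolve (13) with $\phi$ in $z$. Both sides are then entire in $t$, so they agree for complex $t$. For real $z$ and $t$, put
$$\varphi(\lambda)=\{\phi*G(\cdot,t+\lambda v)\}(z),\qquad\lambda\in\mathbb C.$$
The definition of $G$ gives $|\varphi(\lambda)|\le ce^{R|\mathrm{Re}\,\lambda|}$ for some $R$. The right side of (13), together with (14), shows that $\varphi(i\tau)$ decays exponentially as $\tau\to+\infty$.

Thus $e^{-R\lambda}\varphi(\lambda)$ is bounded and holomorphic in the right half-plane, and
$$\int\frac{\log|\varphi(i\tau)|}{1+\tau^2}\,d\tau=-\infty.$$
A bounded holomorphic function with this property vanishes identically (Garnett, 2007, Chapter II). Hence $\phi*G(\cdot,t)=0$.

It follows that the Fourier transform of the bounded function $G(\cdot,t)$ is supported in $\ker B^\top$. Take $b\ne0$ in the range of $B$. A tempered distribution has finite order, so some power of $b^\top\xi$ annihilates this transform. Therefore $G(\cdot,t)$ is a polynomial along $b$, and being bounded it is constant along $b$. Then $\theta=\beta\nabla_z\Phi$ does not span $\mathcal S$, which contradicts Lemma S2.

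*Converse.* If $U$ is Gaussian, its law given $X=x$ is $N\{WT(x)+c,W\}$ with $W$ constant and positive definite. Choose $a$ with $a^\top W^{-1}a=1$. Put $m(x,u)=g(\beta^\top x)$ and
$$\tilde m(x,u)=h\big[\beta^\top x+b\,a^\top\{T(x)-W^{-1}(u-c)\}\big].$$
Both have observed regression $\mathbb E\,h(\beta^\top x+b\eta)=g(\beta^\top x)$. With outcomes taking the two values $\pm\sup|h|$, the models are equivalent.

The gradients of $\tilde m$ lie in $\mathrm{span}(\beta+\dot Tab^\top)$. This space meets $\mathcal L$ only at zero and does not contain $\mathrm{span}(\beta)$. So the second model lies in $\mathcal M$, and $\tilde\mu\ne\mu$. ∎

### B.5 Proof of Proposition 2

*Gradient target.* We have $[\nabla r,\rho\Gamma]=[\nabla r,\dot T]\,\mathrm{diag}(1,\rho W\dot T^\top)$. So $\Omega\Omega^\top=c(x)\,\omega\omega^\top$, where $c\ge0$ is continuous and is positive on the dense set $\mathcal X_0$. Hence $M_1$ has column space $\mathcal W$.

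Put $\gamma=(f_X,rf_X)^\top$. For bounded $Y$, standard kernel bounds (Newey, 1994, Appendix B) give
$$\max_{|\alpha|\le2}\sup_{\mathcal B}\|\partial^\alpha(\hat\gamma-\gamma)\|=O_p\big[h^{\sigma-2}+\{\log n/(nh^{p+4})\}^{1/2}\big]=o_p(n^{-1/4}).$$
Each entry of $\Omega\Omega^\top$ is a polynomial in $1/f_X$ and the derivatives of $\gamma$ up to order two. Also $f_X$ is bounded away from zero on $\mathcal B$. Expand to first order and integrate by parts. Each entry of $\hat M_1-M_1$ then equals
$$\int\phi^\top(\hat\gamma-\gamma)\,dx+o_p(n^{-1/2}),$$
for some continuous, compactly supported $\phi$.

This integral has mean $O(h^\sigma)=o(n^{-1/2})$. Its centered part is the centered sample mean of $\phi_h(X)^\top(1,Y)^\top$, where $\phi_h(x)=\int K(v)\phi(x+hv)\,dv$. Since $\phi_h\to\phi$ uniformly, replacing $\phi_h$ by $\phi$ costs $o_p(n^{-1/2})$. The multivariate central limit theorem gives (a).

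*Moment target.* For a $C^1$ function $\varphi$, the entry of $\wedge[\nabla\varphi,\dot T]$ with row set $J$ is $\sum_{j\in J}\pm\partial_j\varphi\,\det\dot T_{J\setminus j}$. The $j$th determinant does not depend on $x_j$. So the entry integrates to zero when $\varphi$ has compact support.

Take $\varphi=\chi_\tau f_Xr$. Since $\nabla\log f_X-\nabla\log\pi_0$ lies in the column space of $\dot T$, we obtain
$$\zeta(\tau)=-\int e^{\tau^\top x}w(x)f_X(x)\,\omega(x)\,dx.$$
By uniqueness of Laplace transforms, a vector is orthogonal to all $\zeta(\tau)$ exactly when it is orthogonal to $\mathcal W$. So $M_2$ is a target.

With the true $\pi_0$ and $T$, the sample version of $\zeta$ has error $O_p(n^{-1/2})$ in $L^2([0,1]^p)$. Substituting the estimates changes every summand by $O_p(R_n)$, uniformly. This gives (b). ∎

### B.6 Proof of Theorem 5

Let $D(P)=\|\{\wedge(\mathrm{Id}-P)\}M\|_F$. Since $\wedge(\mathrm{Id}-P)$ is itself an orthogonal projection,
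$$\sup_P|\hat D(P)-D(P)|\le\|\hat M-M\|_F.\tag{15}$$

*Zeros of $D$.* We have $D(P)=0$ exactly when the columns of $(\mathrm{Id}-P)[\theta,\dot T]$ are linearly dependent throughout $\mathcal B$. In particular $D(P_{\mathcal S})=0$.

Conversely, suppose $D(P)=0$ and $P$ has rank at most $d$. Put $V=\mathcal S+\mathrm{range}(P)$. At $x\in\mathcal B\cap\mathcal X_V$, any relation $c\,\theta+\dot Ta\in\mathrm{range}(P)$ forces $a=0$. So $\theta(x)\in\mathrm{range}(P)$. By Lemmas S1(b) and S2, $\mathcal S\subseteq\mathrm{range}(P)$.

By compactness, $D$ is therefore bounded away from zero on projections of rank below $d_0$. Together with (15), this gives $\mathbb P(\hat d=d_0)\to1$.

*Local behavior.* Complete $\beta$ to an orthogonal matrix $[\beta,\beta_\perp]$. Let $P_E$ project onto $\mathrm{span}(\beta+\beta_\perp E)$, and define
$$\Xi(E,M)=\mathrm{vec}[\{\wedge(\mathrm{Id}-P_E)\}M].$$
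We claim that $J=\partial_E\Xi(0,M)$ is injective. Write $\theta=\beta\vartheta$. Then
$$(\mathrm{Id}-P_{\epsilon E})\theta=-\epsilon\beta_\perp E\vartheta+O(\epsilon^2).$$
Every $\omega(x)$, $x\in\mathcal B$, lies in the column space of $M$. So $J\,\mathrm{vec}E=0$ implies
$$\wedge[\beta_\perp E\vartheta,\ (\mathrm{Id}-P_{\mathcal S})\dot T]=0\quad\text{on }\mathcal B.$$
Put $V=\mathcal S+\mathrm{span}(\beta_\perp E)$, which has dimension at most $2d_0$. On $\mathcal B\cap\mathcal X_V$, the argument above gives $E\vartheta=0$. These values of $\vartheta$ span $\mathbb R^{d_0}$, so $E=0$.

*Conclusion.* Injectivity of $J$, uniqueness of the zero and compactness give $D(P)\ge c\|P-P_{\mathcal S}\|$ on projections of rank $d_0$. By (15), $D(\hat P_{d_0})\le2\|\hat M-M\|_F$. This proves the rate.

When $R_n=n^{-1/2}$, write $\hat P=P_{\hat E}$. The first-order condition for minimizing $\|\Xi(E,\hat M)\|^2$ yields
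$$\mathrm{vec}\hat E=-(J^\top J)^{-1}J^\top\Xi(0,\hat M-M)+o_p(n^{-1/2}).$$
The leading term is linear in $\hat M-M$. Proposition 2(a) and the delta method give the normal limit. ∎

### B.7 Proof of Theorem 6

Put $R_n=n^{-s/(2s+1)}$. Below, $c$ denotes constants that do not depend on $n$.

*Step 1: the first stage.* The density $f_X=\pi_0L(T)$ is smooth and positive on the closure of $\mathcal X$. A $C^\sigma$ density on a closed box can be estimated in $C^2$ norm at the rate $(\log n/n)^{(\sigma-2)/(2\sigma+p)}$, for instance by projection on boundary-corrected wavelets (Giné and Nickl, 2016, Chapters 4–5). Take $\sigma$ large enough that this rate is $O(R_n)$.

List all choices of a rational point $x^0$ and index sets $(I_j,K_j)_j$. Select the first for which every estimated $|\det H_{I_jK_j}(x^0)|$ exceeds $1/\log n$. With probability tending to one, this is the first choice whose true determinants are all nonzero. Adopt the normalization (9) for that choice.

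Define $\hat T$ and $\hat\pi_0$ by substituting $\hat f_X$ in (3), (4) and (9)–(12). The inverted matrices are uniformly nonsingular, because $W$ is continuous and positive definite on the closure of $\mathcal X$. So $\hat T$ and $\log\hat\pi_0$ have $C^1$ error $O_p(R_n)$.

By Proposition 2(b) and Theorem 5, $\hat d=d_0$ with probability tending to one, and $\hat\beta-\beta=O_p(R_n)$ for a suitable orthonormal basis $\hat\beta$. The estimator does not depend on that choice of basis. We now condition on the first half of the sample. Note that $R_n\le h^s$.

*Step 2: size of the weights.* Since $x_0\in\mathcal X_{\mathcal S}$, the map $x\mapsto(\beta^\top x,T(x))$ can be completed by linear coordinates to a local diffeomorphism at $x_0$. Its estimated version is close to it in $C^1$. By the inverse function theorem, with probability tending to one, the image of $\hat\pi_0\,dx$ under $(\hat\beta^\top x,\hat T(x))$ dominates a fixed multiple of Lebesgue measure on a cube of fixed size about $(\hat\beta^\top x_0,\hat T(x_0))$.

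Expand a polynomial $Q$ from (7) in Legendre polynomials in $t$ on this cube. On any fixed bounded set, those of total degree at most $N$ are bounded by $c^N$, and there are at most $(N+1)^q$ of them. In $z$ the degree is fixed, so we may rescale by $h$ and use equivalence of norms. This gives
$$\sup_{x\in\mathcal X}|Q\{\hat\beta^\top x_0,\hat T(x)\}|\le c^Nh^{-d_0/2}\Big(\int_{\text{slab}}Q\{\hat\beta^\top x,\hat T(x)\}^2\hat\pi_0\,dx\Big)^{1/2}.$$
By the Riesz representation theorem, (7) has a solution with $\|\hat\kappa\|_{L^2(\hat\pi_0)}\le c^Nh^{-d_0/2}$. The slab has measure $O(h^{d_0})$, so $\|\hat\kappa\|_{L^1(\hat\pi_0)}\le c^N$.

*Step 3: bias.* In the definition of $G$, replace $m_\beta(\cdot,u)$ by its Taylor polynomial of degree $s-1$ at $\beta^\top x_0$. Replace $e^{u^\top t}$ by its Taylor polynomial of degree $N$. Call the result $Q^*$.

Since $U$ is bounded, $Q^*$ is bounded and Lipschitz on bounded sets, uniformly in $N$. For $t$ in a bounded set,
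$$|G(z,t)-Q^*(z,t)|\le c\|z-\beta^\top x_0\|^s+c^N/N!.$$
Put $\delta_n=h^s+1/N!$. Using the first-stage bounds, then (7), and then (1),
$$\begin{aligned}\mathbb E\{\hat\kappa(X)Y\}&=\int\hat\kappa\,G\{\beta^\top x,T(x)\}\pi_0\,dx\\&=\int\hat\kappa\,Q^*\{\hat\beta^\top x,\hat T(x)\}\hat\pi_0\,dx+O_p(c^N\delta_n)\\&=\int Q^*\{\hat\beta^\top x_0,\hat T(x)\}\hat\pi_0\,dx+O_p(c^N\delta_n)\\&=\mu(x_0)+O_p(c^N\delta_n).\end{aligned}$$

*Step 4: variance.* Both $Y$ and $f_X/\hat\pi_0$ are bounded. So the conditional variance of $\hat\mu(x_0)$ is at most $c^N/(nh^{d_0})$. Altogether,
$$\hat\mu(x_0)-\mu(x_0)=O_p\big[c^N\{h^s+(nh^{d_0})^{-1/2}+1/N!\}\big].$$
The choice of $N$ gives $c^N=n^{o(1)}$ and $N!=n^{1+o(1)}$. The choice of $h$ makes the first two terms in braces equal to $n^{-s/(2s+d_0)}$. ∎
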